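\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\gap}{\par\vspace{3mm}\noindent}

\title{When quadratic regression alone implies Wishart distributions: indecomposable cones and Jacobi mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be independent random variables in an indecomposable proper convex cone $K$ of dimension at least two. Suppose that neither is concentrated on an affine hyperplane, and that the support of $X+Y$ contains all sums of two extreme vectors of $K$. We assume that $\E(q(X)|X+Y)$ is a quadratic form in $X+Y$ for every quadratic form $q$, and we assume nothing about $\E(X|X+Y)$. Then $K$ comes from a simple Euclidean Jordan algebra, and $X$ and $Y$ are Wishart unless both have an atom at $0$. Such exceptions exist on every simple algebra of rank at least two. Outside four small algebras we find all of them: they are finite Wishart mixtures with weights given by Jacobi polynomials. On each of the four small algebras there are others. On the quadrant, which is decomposable, we construct irreducible solutions without atoms and with three distinct regression coefficients.
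\end{abstract}

\section{Introduction}

Let $Z$ and $Z'$ be independent standard Gaussian vectors of $\R^r$, $r\geq2$, and put $X=ZZ^T$, $Y=Z'Z'^T$ and $S=X+Y$. The quadratic forms on symmetric matrices split as $\Q_1\oplus\Q_2$, where the two summands are spanned respectively by the forms $\frac12(\tr xs)^2+\tr(sxsx)$ and $(\tr xs)^2-\tr(sxsx)$ with $s$ symmetric. By Letac and Massam (1998),
\begin{eqnarray}
\E(X|S)&=&aS,\label{lin}\\
\E(q(X)|S)&=&b_i\,q(S)\quad\mbox{for } q\in\Q_i,\label{quad}
\end{eqnarray}
with $a=1/2$, $b_1=3/8$ and $b_2=0$.

Now multiply $X$ and $Y$ by independent Bernoulli variables with means $1/2$ and $5/8$. When the new sum $S$ has rank two, the conditional law of $X$ is unchanged. When it has rank one, $X$ equals $S$ with probability $3/8$ and $0$ otherwise, and the forms of $\Q_2$ vanish at $S$. So (\ref{quad}) still holds, but (\ref{lin}) fails and the laws are no longer Wishart.

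Letac and Weso{\l}owski (2011) start from any decomposition $\Q_1\oplus\cdots\oplus\Q_k$, $k\geq 2$, of the quadratic forms on a linear space, with distinct $b_i$. For independent irreducible $X$ and $Y$ with exponential moments, they prove that (\ref{lin}) and (\ref{quad}) force $k=2$, a simple Euclidean Jordan algebra and Wishart laws. The example shows that (\ref{lin}) cannot be deleted from their theorem.

We ask how much is lost when (\ref{lin}) is deleted. Theorem 3.1 answers this for variables in an indecomposable cone, under a support condition which all Wishart pairs satisfy. The only role of (\ref{lin}) is then to exclude an atom at the origin. If the rank $r$ and the Peirce constant $d$ satisfy $rd>4$, the non-Wishart solutions form one explicit sequence of families, the first of which contains the example above. Section 5 shows that neither the bound $rd>4$ nor indecomposability can be removed.

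\section{Some earlier work}

\textsc{Regression characterizations.} Lukacs (1955) characterized the gamma laws by the independence of a sum and a quotient. Versions for matrices and Jordan algebras are due to Olkin and Rubin (1962), Casalis and Letac (1996), and Bobecka and Weso{\l}owski (2002). The passage from regressions to differential equations for Laplace transforms goes back to Laha and Lukacs (1960). Letac and Massam (1998) characterize the Wishart laws of a given algebra by (\ref{lin}) and (\ref{quad}). Letac and Weso{\l}owski (2008) treat a single coefficient on a hyperplane of quadratic forms, and their 2011 paper is the closest to the present one. These last three papers all assume (\ref{lin}), which makes the Laplace transform of $Y$ a power of that of $X$. Without it there are two unknown functions, and the regressions no longer give a variance function.

\gap\textsc{Jordan algebras and Wishart distributions.} We follow Faraut and Kor\'anyi (1994), cited as F.-K. Let $V$ be a simple Euclidean Jordan algebra of dimension $n$, rank $r\geq2$ and Peirce constant $d$, and put
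$$\delta=d/2.$$
The unit is $e$, the scalar product is $\<x,y\>=\tr(xy)$, the multiplication and quadratic maps are $\mathbb{L}$ and $\PP$, and $\Omega$ is the interior of the cone of squares. For $\sigma\in\Omega$ put
$$w_\sigma(\theta)=[\det\sigma\,\det(\sigma^{-1}+\theta)]^{-\delta}.$$
The Wishart law $\gamma_{p,\sigma}$ is defined by $\int e^{-\<\theta,x\>}\gamma_{p,\sigma}(dx)=w_\sigma(\theta)^{p/\delta}$. For $p>0$ it exists exactly when $p/\delta$ is an integer or exceeds $r-1$. Its covariance is $\PP(m)/p$, where $m$ is its mean. The support of $\gamma_{\delta,\sigma}$ is the union of the extreme rays of $\overline\Omega$ (F.-K., Chapter VII).

There is an endomorphism $\Psi$ of the space of quadratic forms which sends $\<s,x\>^2$ to $\<\PP(x)s,s\>=\<\PP(s)x,x\>$. It is diagonalizable with eigenvalues $1$ and $-\delta$, and its eigenspaces $\Q_1$ and $\Q_2$ are spanned respectively by
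$$q_1^s(x)=\delta\<s,x\>^2+\<\PP(s)x,x\>,\qquad q_2^s(x)=\<s,x\>^2-\<\PP(s)x,x\>$$
(Letac and Weso{\l}owski (2011), Theorem 5.2).

\gap\textsc{Homogeneous quadratic variance functions.} A law on a linear space $V$ is irreducible if it is not a product for any nontrivial decomposition $V=V_1\oplus V_2$. We shall apply the following theorem of Casalis (1991) to an auxiliary law. Suppose that an irreducible law has a cumulant function on an open set, whose Hessian is a homogeneous quadratic function of its gradient. Then its natural exponential family is a Wishart family for a simple Euclidean Jordan algebra on $V$.

\section{Main result}

Let $V$ be a real linear space of dimension $n\geq2$, and let $\Q$ be the space of its quadratic forms. A \emph{proper} cone $K\subset V$ is closed and convex, has interior points and contains no line. Its dual cone is $K^*\subset V^*$. It is \emph{indecomposable} if it is not the sum of two cones lying in nonzero complementary subspaces. An \emph{extreme vector} is a generator of an extreme ray. A random variable is \emph{nondegenerate} if it is not concentrated on an affine hyperplane.

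If $X$ and $Y$ lie in $K$, then $\|X\|$ is at most a constant times $\|X+Y\|$. The conditional expectations below therefore need no moment assumption.

For $\nu>0$ define
\begin{equation}\label{G}
G_\nu(w)={}_2F_1\Big(-\nu,\ \nu+2+\frac1\delta;\ 1+\frac1\delta;\ -w\Big),\qquad w\geq0 .
\end{equation}
For an integer $N$, $G_N$ is a polynomial with positive coefficients, proportional to the Jacobi polynomial $P_N^{(1/\delta,1)}(1+2w)$.

\gap\textbf{Theorem 3.1} Let $K\subset V$ be an indecomposable proper cone. Let $X$ and $Y$ be independent nondegenerate random variables in $K$, and put $S=X+Y$. Suppose that
\begin{enumerate}
\item the support of $S$ contains every sum of two extreme vectors of $K$ (for instance, it equals $K$);
\item for each $q\in\Q$ there is $Rq\in\Q$ such that $\E(q(X)|S)=(Rq)(S)$.
\end{enumerate}
Then $K$ is the cone of squares of a simple Euclidean Jordan algebra on $V$, and $R$ has exactly two eigenvalues $b_1,b_2$, with eigenspaces $\Q_1,\Q_2$. Moreover, one of the following holds for some $\sigma\in\Omega$.
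\begin{itemize}
\item[(a)] $X\sim\gamma_{p,\sigma}$ and $Y\sim\gamma_{p',\sigma}$ for some $p,p'>0$.
\item[(b)] Both $X$ and $Y$ have an atom at $0$, and (\ref{lin}) fails for every $a$. Their Laplace transforms are
\begin{equation}\label{FG}
F(\lambda w_\sigma)/F(\lambda)\quad\mbox{and}\quad G(\lambda w_\sigma)/G(\lambda),
\end{equation}
where $\lambda>0$ and the functions $F,G$ depend only on $d,b_1,b_2$.
\end{itemize}
If $rd>4$, then in case (b) there is an integer $N\geq1$ such that
\begin{equation}\label{list}
F(w)=1+w,\quad G=G_N,\quad b_1=\frac{1+\delta}{(N+1)(1+\delta+N\delta)},\quad b_2=0.
\end{equation}
Conversely, on every simple Euclidean Jordan algebra of rank at least two, (\ref{FG}) and (\ref{list}) define nondegenerate laws satisfying 1 and 2, for all $N$, $\lambda$ and $\sigma$.

\gap The proof reduces the problem to a differential system in the plane, which we study first. The monotonicity argument is the usual one for cooperative systems (see Hirsch (1982)).

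\gap\textbf{Lemma 3.2} Let $0<b<1$, let $\alpha,\delta$ be any positive numbers, and put $A=A(\rho)=\delta+\alpha(\rho-b)$. In $D=(b,1)\times(0,\infty)$ the system
\begin{equation}\label{sys}
\dot\rho=\rho(1-\rho)\psi-(\rho-b)(A+1),\qquad \dot\psi=\psi(A-\psi)
\end{equation}
has a single equilibrium $(a,P)$, given by $P=A(a)$ and $a-b=P(b-a^2)$. Up to a shift of the time $\tau$, exactly one nonconstant solution stays in $D$ on a half-line $(-\infty,\tau_0)$. It extends to $\R$, increases from $(b,0)$ to $(a,P)$, and near $-\infty$ is a convergent power series in $e^{\delta\tau}$.

\gap\textbf{Proof.} On the line $\psi=A$ we have $\dot\rho=v(\rho)$, where $v=A\,(b-\rho^2)-(\rho-b)$. On $[b,1]$ the function $v/A$ has a negative derivative and changes sign. So the equilibria in $\overline D$ are $(b,0)$ and one point $(a,P)$.

The off-diagonal entries of the Jacobian matrix are $\rho(1-\rho)$ and $\alpha\psi$, both positive in $D$. At $(a,P)$ the diagonal entries are $v'(a)-\alpha a(1-a)<0$ and $-P$, and the determinant is $-Pv'(a)>0$. This point is a sink. The point $(b,0)$ is a saddle with eigenvalues $-1-\delta$ and $\delta$, and its unstable direction is $(b(1-b),1+2\delta)$.

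Take a solution in $D$ on $(-\infty,\tau_0)$. The derivative of $1/\psi$ is $1-A/\psi$. Hence $\psi\leq A(1)$, for otherwise $1/\psi$ would reach $0$ in finite backward time. The vector $(\dot\rho,\dot\psi)$ solves a linear system with positive off-diagonal entries, so it cannot leave the closed positive quadrant or the closed negative one. Therefore $\rho$ and $\psi$ are monotone near $-\infty$ and tend to an equilibrium. For a nonconstant solution this is not the sink, so the solution is the unstable branch of the saddle which enters $D$.

This branch is analytic, and the one-dimensional flow on it is analytically linearizable, which gives the power series. Along it $\dot\rho$ and $\dot\psi$ start positive and remain so. It stays in the forward invariant rectangle $[b,a]\times[0,P]$, and thus tends to $(a,P)$. $\square$

\gap\textbf{Proof of Theorem 3.1.} Steps 1 and 2 are preparatory and identify the cone. Steps 3 to 6 determine the laws.

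\gap\textsc{Step 1: the operator $R$ at the boundary.} By assumption 1, a quadratic form vanishing on the support of $S$ is zero. So $R$ is well defined and linear. For $\xi,\eta\in V^*$ let $B(x,y;\xi,\eta)$ be the polar form of $R(\xi\eta)$. It is symmetric in $(x,y)$ and in $(\xi,\eta)$. For $\xi,\eta\in K^*$ and $x$ in the support of $S$,
$$0\leq B(x,x;\xi,\eta)\leq \xi(x)\eta(x).$$

Call $(s,c)$ a \emph{flag} if $s$ and $c$ are extreme vectors of $K$ and $K^*$ with $c(s)=0$. Take $x=s+\varepsilon y$ with $y$ extreme, and let $\varepsilon\downarrow0$. We obtain
$$0\leq 2B(s,y;c,\xi)\leq c(y)\xi(s),$$
and by linearity this holds for all $y\in K$ and $\xi\in K^*$. Since $c$ and $s$ are extreme, there is a number $\beta(s,c)$ such that
\begin{equation}\label{flag}
2B(s,y;c,\xi)=\beta(s,c)\,c(y)\,\xi(s)\qquad(y\in V,\ \xi\in V^*).
\end{equation}
We show that $\beta(s,c)$ is the same for all flags in which $c$ is exposed. Vectors on the same ray are identified.

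Say that two flags $(s,c)$ and $(t,c')$ \emph{cross} if $c(t)c'(s)>0$. Computing $B(s,t;c,c')$ in two ways shows that they then have the same $\beta$. If $c$ is exposed and $c'\neq c$ is extreme, there is a flag $(s,c)$ with $c'(s)>0$: take a suitable extreme summand of a vector exposing $c$. The dual statement also holds. So for distinct exposed $c,c'$, the flags $(s,c)$ with $c'(s)>0$ and the flags $(t,c')$ with $c(t)>0$ exist and share one value, which we denote by $\beta[c,c']$.

Form the bipartite graph on the exposed rays of $K$ and $K^*$ in which $t$ is joined to $c$ when $c(t)>0$. A proper cone is the closed convex hull of its exposed rays (Rockafellar (1970), Section 18). If the graph were disconnected, the spans of its components would therefore decompose $K$. So it is connected.

For an edge $(t,c_0)$, let $\mathcal N$ be the set of flags $(s,c)$ with $c_0(s)c(t)>0$. If $(s,c)$ and $(s',c)$ are in $\mathcal N$, then $c\neq c_0$, and a flag $(t',c_0)$ with $c(t')>0$ crosses both. Dually, two flags of $\mathcal N$ with the same $s$ have the same $\beta$. Given any $(s,c)$ and $(s',c')$ in $\mathcal N$, either they cross or one of $(s,c')$, $(s',c)$ is in $\mathcal N$. Thus $\beta$ is constant on $\mathcal N$.

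For two edges $(t,c_0)$ and $(t,c_1)$, both constants equal $\beta[c_0,c_1]$. The dual argument applies to edges with a common vertex in $K^*$. By connectedness all edges give the same number $\beta$, and $\beta[c,c']=\beta$ when $c$ and $c'$ are at distance two. If $c''$ is farther from $c$, let $c',t,c''$ be the end of a shortest path from $c$. Then $c(t)=0$, so $\beta[c,c'']=\beta(t,c)=\beta[c,c']$. By induction all the $\beta[c,c']$ equal $\beta$. Every extreme $s$ has $c'(s)>0$ for some exposed $c'$, so the claim follows.

\gap\textsc{Step 2: the Jordan algebra.} Let $B_0$ be the form attached to $R-\beta\,\mathrm{id}$. At almost every $x\in\partial K$ the supporting functional $c$ is unique, hence exposed. Writing $x$ as a sum of extreme vectors and using (\ref{flag}), we get $B_0(x,y;c,\xi)=0$. So for fixed $y$ and $\xi$, the linear vector field $x\mapsto B_0(x,y;\cdot,\xi)$ is tangent to $\partial K$ almost everywhere. Its divergence is bilinear in $(y,\xi)$, and we write it as $\xi(Ty)$.

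For $\theta$ in the interior of $K^*$, let $m$ and $C$ be the mean and the covariance of the law on $K$ with density proportional to $e^{-\theta(x)}$. This law is irreducible because its support is indecomposable. The divergence theorem gives
$$B_0(m,y;\theta,\xi)=\xi(Ty).$$
Differentiate with respect to $\theta$ in the direction $\eta$, then put $y=m$:
$$B_0(m,m;\eta,\xi)=B_0(m,C\eta;\theta,\xi)=\xi(TC\eta).$$
Hence $T$ is symmetric for every scalar product $C^{-1}$. It is therefore diagonalizable, and every $C$ is block diagonal for its eigenspaces. By irreducibility $T$ is a scalar.

If $T=0$, then $R=\beta\,\mathrm{id}$, since $m$ ranges over an open set. Then $X\in\R S$ almost surely, which is impossible for independent nondegenerate variables. So $T\neq0$ and $C$ is a homogeneous quadratic function of $m$. By Casalis' theorem, $K=\overline\Omega$ for a simple Euclidean Jordan algebra, and $C$ is a constant multiple of $\PP(m)$. Thus $R=\beta\,\mathrm{id}+\beta'\Psi$ with $\beta'\neq0$. This is (\ref{quad}) with $b_1\neq b_2$.

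\gap\textsc{Step 3: the equations coming from $\Q_1$.} For $\theta\in\Omega$ put $f=\E e^{-\<\theta,X\>}$, $g=\E e^{-\<\theta,Y\>}$, $h=fg$ and $\kappa=\log g$. Condition (\ref{quad}) is equivalent to
\begin{equation}\label{pde}
g\,q(\partial)f=b_i\,q(\partial)h\qquad(q\in\Q_i).
\end{equation}
Subscripts $c$ and $k$ will denote directional derivatives. Nondegeneracy gives $-\nabla\kappa\in\Omega$.

The primitive idempotents form a connected manifold $J$ which spans $V$. Its tangent space at $c$ is the Peirce space $V(c,\frac12)$. For $v\in V$ and $m\in\pm\Omega$, differentiating $\<v,c\>/\<m,c\>$ along $J$ shows that
\begin{equation}\label{prop}
v\in\R m\quad\mbox{if}\quad\<v,c\>\<m,k\>=\<v,k\>\<m,c\>\ \mbox{ for all } c\in J,\ k\in V(c,\tfrac12).
\end{equation}

For $c\in J$ we have $\PP(c)=c\otimes c$, so $\<c,x\>^2\in\Q_1$. This shows that $0<b_1<1$ and that $gf_{cc}=b_1h_{cc}$. Moving $c$ along $J$ gives $gf_{ck}=b_1h_{ck}$ for $k\in V(c,\frac12)$. Differentiate the first equation in the direction $k$ and the second in the direction $c$, and subtract. The result is $g_kf_{cc}=g_cf_{ck}$, which says that $f_{cc}/g_c^2$ does not depend on $c\in J$. So there is an analytic function $\chi(\theta)$ such that
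\begin{equation}\label{chi}
f_{cc}=\chi f\kappa_c^2,\qquad \kappa_{cc}+2\kappa_cf_c/f=\chi_1\kappa_c^2,\qquad \chi_1=\chi/b_1-\chi-1.
\end{equation}
The second equation comes from expanding $h_{cc}=gf_{cc}/b_1$.

Moving $c$ along $J$ in (\ref{chi}) gives
$$f_{ck}=\chi f\kappa_c\kappa_k,\qquad f(\kappa_c\kappa_{ck}-\kappa_k\kappa_{cc})=\kappa_c(\kappa_kf_c-\kappa_cf_k).$$
Consequently
$$0=(f_{cc})_k-(f_{ck})_c=f\kappa_c(\chi_k\kappa_c-\chi_c\kappa_k).$$
By (\ref{prop}), $\chi$ is a function of $\kappa$ on a small ball $U\subset\Omega$, which we shrink when necessary. For any function $y$ of one variable, (\ref{chi}) now gives
$$(f\,y(\kappa))_{cc}=f\kappa_c^2\,(y''+\chi_1y'+\chi y).$$
Choose independent solutions $y_1,y_2$ of $y''+\chi_1y'+\chi y=0$, with $y_2>0$. Put $u_j=f\,y_j(\kappa)$ and $z=u_1/u_2$. Then $z$ is a function of $\kappa$ with nonzero derivative, so $\nabla z\in\pm\Omega$, and there are functions $F_0,H_0$ such that
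$$f=u_2F_0(z),\qquad h=u_2H_0(z),\qquad (u_1)_{cc}=(u_2)_{cc}=0\quad(c\in J).$$

\gap\textsc{Step 4: the equations coming from $\Q_2$.} Let $c_1,c_2\in J$ be orthogonal, and put $W=V(c_1+c_2,1)$ and $q_W=q_2^{c_1+c_2}$. In suitable orthonormal coordinates of the projection on $W$,
$$q_W=x_0^2-x_1^2-\cdots-x_{d+1}^2 .$$
This form is positive on $\pm\Omega$, and its null vectors in $W$ are multiples of elements of $J$. Call the sets $U\cap(\theta+W)$ \emph{slices}.

Suppose that $u_{cc}=0$ for all $c\in J$. On a slice, the Hessian of $u$ is a multiple of $\mathrm{diag}(1,-1,\ldots,-1)$. The multiple is constant by the symmetry of third derivatives. It follows that
\begin{equation}\label{slice}
q_W(\partial)u\quad\mbox{and}\quad q_W(\nabla u)-\frac{u\,q_W(\partial)u}{1+\delta}\quad\mbox{are constant on each slice.}
\end{equation}
Apply this to $u_1-z_0u_2$ at the points where $z=z_0$. We find that $u_2^2\,q_W(\nabla z)$ is a function of $z$ on each slice.

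On the other hand,
$$u_2\frac{q(\partial)f}{f}=\frac{F_0''}{F_0}\,u_2\,q(\nabla z)+\frac{F_0'}{F_0}\,q(\partial)u_1+\Big(1-z\frac{F_0'}{F_0}\Big)q(\partial)u_2,$$
and similarly for $h$. With $q=\<c,\cdot\>^2$, (\ref{pde}) gives $F_0''/F_0=b_1H_0''/H_0>0$. With $q=q_W$, since $b_1\neq b_2$, it then shows that $u_2\,q_W(\nabla z)$ is also a function of $z$ on each slice. Dividing, we see that the same is true of $u_2$.

So $\nabla u_2$ and $\nabla z$ have proportional projections on every $W$. By the Peirce decomposition, $V(c,\frac12)$ is spanned by its intersections with the spaces $W$ containing $c$. Hence (\ref{prop}) applies, and $u_2$ is a function of $z$ on $U$.

One of $u_1,u_2$ has a nonzero derivative with respect to $z$. Call it $u$. Then $\nabla u\in\pm\Omega$, $f=F_1(u)$ and $h=H_1(u)$, and (\ref{pde}) becomes
$$\Big(\frac{F_1''}{F_1}-b_i\frac{H_1''}{H_1}\Big)q(\nabla u)+\Big(\frac{F_1'}{F_1}-b_i\frac{H_1'}{H_1}\Big)q(\partial)u=0\qquad(q\in\Q_i).$$
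Again $F_1''/F_1=b_1H_1''/H_1>0$. Since $0<b_1<1$, this prevents $F_1$ from being proportional to $H_1^{b_1}$ on an interval. Thus $q(\partial)u=0$ for all $q\in\Q_1$.

For $q\in\Q_2$ we get $q(\nabla u)=\varphi(u)\,q(\partial)u$, with $\varphi$ independent of $q$. By (\ref{slice}), $\varphi(u)-u/(1+\delta)$ is constant. After adding a constant to $u$ we have $\varphi(u)=u/(1+\delta)$, and $u\neq0$ because $q_W(\nabla u)>0$.

The function $\tau=-\log|u|$ therefore satisfies $q(\partial)\tau=(\Psi q)(\nabla\tau)$ for $q$ in $\Q_1$ and in $\Q_2$. This means that its Hessian is $\PP(\nabla\tau)$. Since the derivative of $x\mapsto x^{-1}$ is $-\PP(x)^{-1}$, there is $\theta_0\in V$ such that
$$\nabla\tau=-(\theta+\theta_0)^{-1}.$$
Strict convexity of $\kappa$ on the hyperplane orthogonal to $\nabla\tau$ gives $d\kappa/d\tau>0$. So $\theta+\theta_0\in\Omega$, and on $U$ both $f$ and $g$ are functions of $\det(\theta+\theta_0)$.

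\gap\textsc{Step 5: the alternative (a) or (b).} Let $L$ be the Laplace transform of $\mu(dx)=e^{\<\theta_0,x\>}\Pr(X\in dx)$, so that $f(\theta)=L(\theta+\theta_0)$. If $\tr y=0$, the symmetric operator $\exp\mathbb{L}(y)$ preserves the determinant. By uniqueness of Laplace transforms it preserves $\mu$ for small $y$, and by iteration it does so for all such $y$. Hence on the whole of $\Omega$ we can write
$$L(\eta)=F(w),\qquad w=(\det\eta)^{-\delta}=e^{\delta\tau},\qquad\tau=-\log\det\eta,$$
with $F$ nondecreasing and possibly infinite. Define $G$ in the same way from $Y$, and put $H=FG$. These functions are finite and analytic on a half-line $\tau<\tau_0$ containing the values taken on $U+\theta_0$.

A dot now denotes $d/d\tau=\delta w\,d/dw$. Since $q(\partial)\tau=(\Psi q)(\nabla\tau)$, (\ref{pde}) is equivalent to
\begin{equation}\label{ode}
G(\ddot F+\dot F)=b_1(\ddot H+\dot H),\qquad G(\ddot F-\delta\dot F)=b_2(\ddot H-\delta\dot H).
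\end{equation}
By analyticity this holds for all $\tau<\tau_0$. Define $\psi$ and $\rho$ by $\dot H/H=\psi$ and $\dot F/F=\rho\psi$, so that $\psi>0$ and $0<\rho<1$. With $b=b_1$ and $\alpha=(1+\delta)/(b_1-b_2)$, the equations (\ref{ode}) read
\begin{equation}\label{second}
\ddot H/H=A\psi,\qquad \ddot F/F=\big(b(A+1)-\rho\big)\psi ,
\end{equation}
and this is the system (\ref{sys}).

The form $q_2^e$ is nonnegative on $K$, and its polar form is positive on $\Omega\times\Omega$. So $q_2^e(X+Y)$ has a positive mean under every exponential tilt. Thus $\ddot H>\delta\dot H$, that is, $\alpha(\rho-b)>0$. If $\alpha<0$, then $\rho<b$ and $\dot\rho\geq b-\rho$, which would make $\rho$ negative in backward time. Hence $\alpha>0$, the solution lies in $D$, and Lemma 3.2 applies.

Whether the solution is constant or not, $F$ and $G$ extend analytically to all $w>0$ and tend to infinity with $w$. The Laplace transform of a positive measure is singular at its abscissa of convergence. Applied to $t\mapsto L(te)$, this shows that $L$ is finite on $\Omega$ and given by the extension. The same holds for $Y$. Since $L(\theta_0+te)\leq1$ for $t\geq0$, this half-line cannot meet $\partial\Omega$. So $\theta_0\in\Omega$, and we put $\sigma=\theta_0^{-1}$.

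The constant solution gives (a), with $p=aP$ and $p'=(1-a)P$. For the other solution, $F$ and $G$ are analytic and positive at $w=0$. Letting $t\to\infty$ in $L(te)$ shows that $F(0)=\Pr(X=0)$, and likewise $G(0)=\Pr(Y=0)$. Uniqueness up to a time shift gives (\ref{FG}), where we normalize $F$ and $G$ by $F(0)=F'(0)=G(0)=1$. Finally, (\ref{lin}) would make $\rho$ constant. This proves (b).

\gap\textsc{Step 6: the Jacobi polynomials.} Suppose that (b) holds and that $r\delta>2$. The function $z\mapsto F(z^{-r\delta})$ is a Laplace transform, holomorphic for $\mathrm{Re}\,z>0$. So $F$ extends to a sector $|\arg w|<\pi+\varepsilon$. Its two determinations near the negative axis agree near $0$, where $F$ is analytic. Hence $F$ is entire.

For $|\arg w|\leq\pi$, the corresponding $z$ has $\mathrm{Re}\,z\geq|z|\cos(\pi/r\delta)$. Thus $|F(w)|\leq F(M|w|)$ for some constant $M$. Since $\dot F/F\leq P$ on the positive axis, $F$ has polynomial growth and is a polynomial. So is $G$.

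Let $w_0\neq0$ be a root of $G$. By (\ref{second}), $\ddot H/H$ is a linear combination of $\dot F/F$ and $\dot H/H$, so it has no double pole. Therefore $w_0$ is a simple root of $H$. At $w_0$, (\ref{ode}) gives $\ddot H=-\dot H\neq0$ and then $b_2=0$. Hence $\ddot F=\delta\dot F$, that is, $F=1+w$.

For $F=1+w$, $b_2=0$ and $G=\sum g_jw^j$, the system (\ref{ode}) is equivalent to
$$(1+\delta)g_{j-1}=b_1\,j(1+j\delta)(g_j+g_{j-1})\qquad(j\geq1).$$
If $G$ has degree $N$, the case $j=N+1$ gives the value of $b_1$ in (\ref{list}). With this value the recurrence becomes
\begin{equation}\label{rec}
g_j=\frac{(N+1-j)(N+1+j+1/\delta)}{j(j+1/\delta)}\,g_{j-1},
\end{equation}
so $G=G_N$.

Conversely, on any algebra, (\ref{FG}) and (\ref{list}) define mixtures with positive weights of the mass at $0$ and of laws $\gamma_{j\delta,\sigma}$. They satisfy (\ref{ode}), hence assumption 2. Both have $\gamma_{\delta,\sigma}$ as a component, so they are nondegenerate and satisfy assumption 1. $\square$

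\section{Comments}

\begin{enumerate}
\item Steps 3 to 6 do not use assumption 1. They apply to any independent nondegenerate $X$ and $Y$ in the cone of a given simple algebra of rank at least two which satisfy (\ref{quad}) with $b_1\neq b_2$. In this setting, which is that of Letac and Massam, the linear regression can be replaced by the single condition $\Pr(X+Y=0)=0$. Invertibility of $X+Y$, as assumed by Olkin and Rubin, is more than enough.

\item The mixtures (\ref{list}) have exponential moments. They are irreducible, since the convex hull of each support is $K$. So they satisfy every hypothesis of Letac and Weso{\l}owski (2011) except (\ref{lin}). The example of the introduction is $d=N=\lambda=1$, where $G_1(w)=1+\frac53w$.

\item The theorem is false for $n=1$, even for variables with densities. The first coordinates in Theorem 5.2 below satisfy $\E(X_1^2|X_1+Y_1)=\frac13(X_1+Y_1)^2$ and are not gamma distributed.

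\item Two questions are not settled here. Letac and Weso{\l}owski need no cone and no support condition, and we do not classify the solutions of (\ref{quad}) in that generality. Also, when $rd\leq4$, Theorem 3.1 leaves at most one non-Wishart family for each $(b_1,b_2)$, but we do not determine all the pairs $(b_1,b_2)$ for which it exists.
\end{enumerate}

\section{The four small algebras and the quadrant: two constructions}

The simple algebras with $r\geq2$ and $rd\leq4$ are the real symmetric matrices of orders $2$, $3$ and $4$, and the Hermitian matrices of order $2$. On each of them the list (\ref{list}) is incomplete.

\gap\textbf{Theorem 5.1} Let $r\geq2$ and $rd\leq4$, and let $N\geq r+2$ be an integer. For every real $\nu$ close enough to $N$, formula (\ref{FG}) with $F=1+w$ and $G=G_\nu$ defines nondegenerate laws on $\overline\Omega$ which satisfy assumptions 1 and 2 of Theorem 3.1.

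\gap\textbf{Proof.} The Taylor coefficients $g_j$ of $G_\nu$ satisfy (\ref{rec}) with $\nu$ in place of $N$. So (\ref{ode}) holds, with the same substitution in (\ref{list}). It remains to show that $G_\nu((\det\eta)^{-\delta})$ is the Laplace transform of a positive measure with a large enough support.

Let $0<|\nu-N|<\frac14$ and $\ell=1+1/\delta$. In Barnes' integral for (\ref{G}) (Whittaker and Watson (1927), Section 14.5), move the contour to the line $\mathrm{Re}\,s=N-\frac12$. It crosses the poles $0,\ldots,N-1$ and $\nu$, and we get
$$G_\nu(w)=\sum_{j=0}^{N-1}g_jw^j+g_*w^\nu+\frac{1}{2\pi i\,\Gamma(-\nu)}\int_{\mathrm{Re}\,s=N-1/2}M(s)\,w^s\,ds,$$
where
$$g_*=\frac{\Gamma(\ell)\Gamma(2\nu+\ell+1)}{\Gamma(\nu+\ell+1)\Gamma(\nu+\ell)},\qquad
M(s)=\frac{\Gamma(\ell)\Gamma(s-\nu)\Gamma(s+\nu+\ell+1)\Gamma(-s)}{\Gamma(\nu+\ell+1)\Gamma(s+\ell)}.$$
The numbers $g_0,\ldots,g_{N-1},g_*$ have positive limits as $\nu\to N$.

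For $\mathrm{Re}\,s>r-1$, $w^s$ is the Laplace transform of $(\det x)^{\delta s-n/r}/\Gamma_\Omega(\delta s)$ on $\Omega$, where $\Gamma_\Omega(\delta s)$ is a constant times $\prod_{j=0}^{r-1}\Gamma(\delta(s-j))$ (F.-K., Section VII.1). For $s=N-\frac12+it$, Stirling's formula gives, uniformly in $\nu$,
$$M(s)=O(e^{-\pi|t|}),\qquad 1/\Gamma_\Omega(\delta s)=O\big((1+|t|)^{-3/2}e^{\pi r\delta|t|/2}\big).$$
The second bound uses $\mathrm{Re}\,\delta(s-j)\geq\frac54$ and $r\geq2$. Since $r\delta\leq2$, the product is integrable. So the integral term is the Laplace transform of a real function bounded by a constant times
$$|\Gamma(-\nu)|^{-1}(\det x)^{\delta(N-1/2)-n/r}.$$
Now $N-1<N-\frac12<\nu$, and $1/\Gamma(-\nu)\to0$ as $\nu\to N$. For $\nu$ near $N$, this function is therefore dominated by the sum of the densities corresponding to $g_{N-1}w^{N-1}$ and $g_*w^\nu$. The remaining terms come from positive measures, and the term $g_1w$ puts every extreme ray in the support. $\square$

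\gap The last construction shows that indecomposability of the cone cannot be replaced by irreducibility of the laws. Without (\ref{lin}), even the conclusion $k=2$ of Letac and Weso{\l}owski can fail. The idea is to use Lemma 3.2 with a very small $\delta$.

\gap\textbf{Theorem 5.2} There are independent irreducible variables $X$ and $Y$ with support $[0,\infty)^2$, with exponential moments and without atoms, such that
$$\E(X_iX_j|S)=b_{ij}S_iS_j\qquad(1\leq i\leq j\leq2),$$
where $S=X+Y$ and $b_{11},b_{12},b_{22}$ are distinct.

\gap\textbf{Proof.} For $11<\omega<12$ put
$$b=\frac{\omega-1}{2(\omega-2)},\qquad b'=\frac{(\omega-1)(\omega-5)}{3(\omega-2)(\omega-3)},$$
$$\alpha=\frac{6(\omega-2)(\omega-3)}{\omega(\omega+1)},\qquad \delta=\frac{\omega-11}{\omega(\omega+1)}.$$
Take the nonconstant solution of Lemma 3.2. Define $F$, $G$ and $H=FG$, now regarded as functions of $\tau$, by
$$\dot F/F=\rho\psi,\qquad\dot G/G=(1-\rho)\psi,\qquad F(-\infty)=G(-\infty)=1.$$
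For $\theta_1,\theta_2>0$ put
$$\tau=-\omega\log\theta_1-\log\theta_2,\qquad f=F(\tau)/\theta_1,\qquad g=G(\tau)/\theta_1,\qquad h=fg.$$

\gap\textsc{The regressions.} By (\ref{second}) and $\rho=b+(A-\delta)/\alpha$, for any constant $k$,
$$\frac{\omega\ddot F+k\dot F}{F}=\Big(\omega b-\frac{\omega-k}{\alpha}\Big)\frac{\ddot H}{H}+\Big(kb+\frac{(\omega-k)\delta}{\alpha}\Big)\frac{\dot H}{H}.$$
For $k=3$, $1$ and $\omega$, the right side equals respectively
$$\frac{\omega\ddot H+5\dot H}{3H},\qquad b'\,\frac{\omega\ddot H+2\dot H}{H},\qquad \omega b\,\frac{\ddot H+\dot H}{H}.$$
These are the three equations $g\,\partial_i\partial_jf=b_{ij}\,\partial_i\partial_jh$, with $b_{11}=\frac13$, $b_{12}=b'$ and $b_{22}=b$. As $\omega\downarrow11$ the coefficients tend to $\frac13$, $\frac5{18}$ and $\frac59$, so they are distinct for $\omega$ near $11$.

\gap\textsc{Positivity.} Let $\omega\downarrow11$. Then $\delta\to0$ and $\alpha b(1-b)\to\frac{80}{99}$. Since
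$$P-\delta=\alpha(a-b)=\alpha P(b-a^2)<\alpha b(1-b)P,$$
the whole orbit tends to $(\frac59,0)$, an equilibrium of the limit system. By continuous dependence for holomorphic differential equations, $(\rho,\psi)$ extends to the strip $|\mathrm{Im}\,\tau|\leq10\pi$ and tends uniformly to $(\frac59,0)$ there. So $F$ and $G$ extend too, and
$$\frac{\ddot F}{\dot F}=\frac{\dot\rho}{\rho}+A-(1-\rho)\psi,\qquad \frac{\ddot G}{\dot G}=-\frac{\dot\rho}{1-\rho}+A-\rho\psi$$
are bounded on the strip by some $\varepsilon$ tending to $0$. For $\tau$ real and $\zeta$ in the strip, this gives
\begin{equation}\label{slow}
|\dot F(\tau-\zeta)/\dot F(\tau)-1|\leq e^{\varepsilon|\zeta|}-1 .
\end{equation}
Also $F(\tau)=O(1+|e^\tau|)$ on the strip, and $F\to1$ as $\mathrm{Re}\,\tau\to-\infty$.

Let $\mathcal H$ be the Hankel contour made of the rays $\arg z=\pm3\pi/4$, $|z|\geq1$, and the arc of the unit circle through $1$. Put $\zeta=\omega\log z_1+\log z_2$, which lies in the strip for $z_1,z_2\in\mathcal H$, and $\tau_x=\omega\log x_1+\log x_2$. By Laplace inversion in each variable, $f/\theta_2$ is the Laplace transform of
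$$\Phi(x)=\frac1{(2\pi i)^2}\int_{\mathcal H}\int_{\mathcal H}e^{z_1+z_2}F(\tau_x-\zeta)\,\frac{dz_1\,dz_2}{z_1z_2}.$$
Since $\int_{\mathcal H}e^zdz/z=2\pi i$, we have $\Phi(x_1,0+)=1$. By (\ref{slow}),
$$\partial_2\Phi(x)=x_2^{-1}\dot F(\tau_x)(1+o(1))$$
uniformly in $x$, and this is positive for $\omega$ near $11$. Thus $f$ is the Laplace transform of the sum of Lebesgue measure on the first half-axis and of the positive density $\partial_2\Phi$ on the open quadrant. The same argument applies to $g$. Multiplying these two measures by $e^{-x_1-x_2}$ and normalizing gives the laws of $X$ and $Y$.

\gap\textsc{Irreducibility.} A law whose support is the quadrant can only be a product along the two axes. That would make $\dot F/F$ constant for $X$, or $\dot G/G$ constant for $Y$. Both functions go from $0$ to a positive limit, so $X$ and $Y$ are irreducible. $\square$

\section{References}

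\noindent\textsc{Bobecka, K. and Weso{\l}owski, J.} (2002) `The Lukacs--Olkin--Rubin theorem without invariance of the ``quotient''.' \textit{Studia Math.} \textbf{152}, 147--160.

\gap\textsc{Casalis, M.} (1991) `Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique.' \textit{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{312}, 537--540.

\gap\textsc{Casalis, M. and Letac, G.} (1996) `The Lukacs--Olkin--Rubin characterization of Wishart distributions on symmetric cones.' \textit{Ann. Statist.} \textbf{24}, 763--786.

\gap\textsc{Faraut, J. and Kor\'anyi, A.} (1994) \textit{Analysis on Symmetric Cones.} Oxford University Press.

\gap\textsc{Hirsch, M. W.} (1982) `Systems of differential equations which are competitive or cooperative. I: Limit sets.' \textit{SIAM J. Math. Anal.} \textbf{13}, 167--179.

\gap\textsc{Laha, R. G. and Lukacs, E.} (1960) `On a problem connected with quadratic regression.' \textit{Biometrika} \textbf{47}, 335--343.

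\gap\textsc{Letac, G. and Massam, H.} (1998) `Quadratic and inverse regressions for Wishart distributions.' \textit{Ann. Statist.} \textbf{26}, 573--595.

\gap\textsc{Letac, G. and Weso{\l}owski, J.} (2008) `Laplace transforms which are negative powers of quadratic polynomials.' \textit{Trans. Amer. Math. Soc.} \textbf{360}, 6475--6496.

\gap\textsc{Letac, G. and Weso{\l}owski, J.} (2011) `Why Jordan algebras are natural in statistics: quadratic regression implies Wishart distributions.' \textit{Bull. Soc. Math. France} \textbf{139}, 129--144. arXiv:1004.3148, whose numbering we use.

\gap\textsc{Lukacs, E.} (1955) `A characterization of the gamma distribution.' \textit{Ann. Math. Statist.} \textbf{26}, 319--324.

\gap\textsc{Olkin, I. and Rubin, H.} (1962) `A characterization of the Wishart distribution.' \textit{Ann. Math. Statist.} \textbf{33}, 1272--1280.

\gap\textsc{Rockafellar, R. T.} (1970) \textit{Convex Analysis.} Princeton University Press.

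\gap\textsc{Whittaker, E. T. and Watson, G. N.} (1927) \textit{A Course of Modern Analysis}, 4th ed. Cambridge University Press.

\end{document}
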